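# Order-Optimal Estimation of Mismatched Disturbances in Vehicular Platoons Using Delayed Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation and rejection of mismatched disturbances in a platoon of $N$ vehicles whose messages arrive late. The adaptive backstepping controller of Song, Welikala, Antsaklis and Lin divides its errors by platoon-wide Euclidean norms. We ask what such a norm can buy, and how old it may be. We assume that the disturbance rate has a known bound and the sensor noise an unknown bound, both in the Euclidean norm over the platoon. We also assume that the smaller of the two latencies between a pair of vehicles obeys the triangle inequality. Up to a factor independent of the network, we determine the whole trade-off between noise-free accuracy and worst-case noise gain over all deterministic estimators. It is given by a majorizing-measure integral of the latencies, and it is attained by an explicit estimator that uses one delayed norm per time scale. For exact estimation from velocity measurements, the optimal gain is bounded in $N$ if communication is instantaneous. Under any fixed positive latency it grows like $N^{1/4}$, as it does with no communication. Finally, for vehicles that know the leader's trajectory and their own engine acceleration, we characterize the networks on which arbitrarily accurate disturbance rejection is compatible with a string stability bound independent of $N$.

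## I. Introduction

Vehicles in a platoon must hold their formation on slopes, on rough roads and in wind. These effects enter the velocity equation, while the engine command enters one derivative later, so they are called mismatched disturbances. A controller should cancel them accurately. It should also be string stable, meaning that its error bounds do not deteriorate as the platoon grows [2].

Song, Welikala, Antsaklis and Lin [1] addressed this problem by adaptive backstepping and introduced the Vector String Lyapunov Function (VSLF) for its analysis. Their adaptive laws are driven by the unit vectors $\mathbf e_2/|\mathbf e_2|$ and $\mathcal H\mathbf e_3/|\mathcal H\mathbf e_3|$, where $\mathbf e_2,\mathbf e_3$ are stacked errors and $\mathcal H$ is the topology matrix. The two denominators are the only centralized signals in the design. They are treated in [1] as a cost of implementation, and their distributed estimation, together with delays and noise, is left for future work. This raises a prior question. *Can a platoon-wide norm achieve anything that local information cannot, and how quickly must it be delivered?*

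Estimating a mismatched disturbance amounts to differentiating a noisy signal. For one processor that sees the whole signal, this problem is well understood. If the second derivative is bounded by $L$, Levant's differentiator [5] is exact without noise and has error of order $\sqrt{L\delta}$ under noise of unknown size $\delta$. A unit-vector version of the underlying algorithm appears in [6]. Seeber and Haimovich attained the optimal constant $2\sqrt2$ in [7] and constructed optimal differentiators of arbitrary order in [8]. Distributed differentiators [9], [10] let all agents recover the derivatives of one common signal, such as a leader's position or an average. Here each vehicle needs its own derivative, and the vehicles are coupled only by a joint bound on their disturbances. The cost of adapting under communication constraints has been studied in statistics, for random noise and a budget of bits [11].

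Known limitations of platoons, such as those in [3], [4], arise from relative sensing. The limitation found here has another cause, and it persists when every vehicle knows the leader's trajectory and measures its own position. An accurate estimator must follow any noise that could be a disturbance. A noise pattern may be too large to be a disturbance of the whole platoon, while the part visible to each vehicle is still plausible. A platoon-wide norm exposes such a pattern only if it arrives in time. To our knowledge, this effect has not been quantified before.

Our contributions, under Assumptions 1 and 2 below, are the following.

1. We bound the error of every deterministic estimator from below, at every noise level, by a majorizing-measure integral of the latencies (Theorem 1).
2. We match this bound up to a constant factor by an estimator that knows neither $N$ nor the noise level (Theorem 2). The results hold for every order of differentiation. They extend the optimal orders of accuracy in [5], [7], [8], though not the sharp constants, from one processor to networks and to estimators that need not be exact.
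3. For third-order vehicles that know the leader's trajectory and their own engine acceleration, we give a necessary and sufficient condition for arbitrarily accurate rejection with a length-independent noise gain (Theorem 3). The condition is a latency of $o(N^{-1/2})$ for a broadcast channel and of $O(1/N)$ per hop for a relay chain.

Majorizing measures come from the theory of stochastic processes [12]–[14]. We borrow ideas from that theory, but prove every estimate that we use.

Section II formulates the problem. Section III contains the main results, Section IV evaluates them on standard networks, and Section V concludes.

## II. Background

### A. Notations

Let $\mathcal I_N=\{1,\dots,N\}$. The Euclidean norm is $|\cdot|$, and $|\mathbf w|_S=(\sum_{i\in S}w_i^2)^{1/2}$ for $S\subseteq\mathcal I_N$. The symbol $\preceq$ denotes componentwise inequality. Signals are Borel measurable, and $\|\mathbf f\|=\sup_t|\mathbf f(t)|$. We write $(\mathcal J\mathbf f)(t)=\int_0^t\mathbf f$. For a probability vector $m$, let $m(S)=\sum_{i\in S}m_i$. We write $A\asymp B$ if $A$ and $B$ agree up to absolute constant factors.

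### B. Preliminary Definitions

Let $d$ be a symmetric function on $\mathcal I_N\times\mathcal I_N$ with values in $[0,\infty]$ that vanishes on the diagonal and satisfies the triangle inequality. Put $B(i,s)=\{j:d(i,j)\le s\}$ and $B(S,s)=\bigcup_{i\in S}B(i,s)$.

**Definition 1** (*Majorizing-measure integral*). For $0\le b\le T<\infty$,
$$
\mathcal M(b,T)=\inf_m\max_{i\in\mathcal I_N}\int_b^T\frac{ds}{\sqrt{m(B(i,s))}}, \tag{1}
$$
where $m$ ranges over probability vectors with positive entries.

This is a truncated form of the functional used in [13], [14] for processes with square-integrable increments. Since $m(B)\le1$ and $m$ may be uniform,
$$
T-b\le\mathcal M(b,T)\le\sqrt N\,(T-b). \tag{2}
$$

We use the VSLF of [1] in its linear form. It is a vector $V$ of Lyapunov functions, one for each type of error, whose sum is equivalent to the norm of the errors. Its upper Dini derivative satisfies $D^+V\preceq\Gamma V+\mathbf g$, where $\mathbf g$ collects the norms of the inputs and $\Gamma$ is a Hurwitz matrix with nonnegative off-diagonal entries.

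### C. Problem Formulation

We take the vehicle model of [1] after cancellation of the known engine and drag terms. The leader's trajectory is known to all vehicles. The stacked deviations from the desired trajectories obey
$$
\dot{\mathbf x}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf a+\mathbf D,\qquad \dot{\mathbf a}=\mathbf u+\mathbf D_a, \tag{3}
$$
where $\mathbf D$ is the mismatched disturbance and $\mathbf D_a$ is a bounded matched disturbance. Vehicle $i$ measures $a_i$ exactly. It also measures $x_i+n_{x,i}$ and $v_i+n_{v,i}$, where the noises are bounded.

Starting from the zero state, a vehicle can subtract integrals of $a_i$ from its measurements. What remains are its components of the *uncontrolled outputs* $\mathcal J\mathbf D+\mathbf n_v$ and $\mathcal J^2\mathbf D+\mathbf n_x$. We therefore consider observations
$$
\mathbf y=\mathcal J^r\mathbf D+\mathbf n \tag{4}
$$
for a fixed integer $r\ge1$. Velocity sensing gives $r=1$ and position sensing gives $r=2$.

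**Assumption 1.** The signals $\mathbf D$ and $\mathbf n$ vanish for $t\le0$. For a known $L>0$, we have $|\mathbf D(t)-\mathbf D(t')|\le L|t-t'|$ for all $t,t'$. The class of these disturbances is denoted by $\mathcal D_L$. The noise is bounded, but no bound on it is known.

The constant $L$ plays the role of the aggregate rate bound $\bar\Delta_v$ in [1]. It limits the total disturbance without saying where it acts.

Let $\tau_{ij}\in[0,\infty]$ be the time that information needs to travel from vehicle $j$ to vehicle $i$, with $\tau_{ii}=0$.

**Assumption 2.** The function $d(i,j)=\min\{\tau_{ij},\tau_{ji}\}$ satisfies the triangle inequality.

This holds for every network with symmetric link delays in which messages may be relayed. It also holds for a predecessor-following chain with relaying. From now on, balls and $\mathcal M$ refer to this $d$.

**Definition 2** (*Estimator*). An estimator assigns to $\mathbf y$ a signal $\hat{\mathbf D}$ such that $\hat D_i(t)$ is determined by $t$ and the values $y_j(t')$ with $j\in\mathcal I_N$ and $t'\le t-\tau_{ij}$. Its worst-case errors are
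$$
E_T(\delta)=\sup_{\mathbf D\in\mathcal D_L,\ \|\mathbf n\|\le\delta}|\hat{\mathbf D}(T)-\mathbf D(T)|,\qquad E(\delta)=\sup_{T>0}E_T(\delta).
$$
It is *exact* if $E(0)=0$.

We impose no continuity, and no limit on memory or message size. Our first objective is to show that the attainable functions $E$ are described by
$$
\Phi_b(\delta)=Lb+\inf_{T>0,\ T\ge b}\Big\{L\,\mathcal M(b,T)+\frac{\delta}{T^r}\Big\},\qquad b\ge0. \tag{5}
$$
By (2), $\Phi_b(0)=Lb$, so $b$ sets the noise-free accuracy.

Our second objective concerns the closed loop. A controller is *admissible* if $u_i(t)$ uses the measurements of vehicle $j$ only up to time $t-\tau_{ij}$ and the loop is well posed. Well-posedness means that solutions exist and are unique, and that information does not travel faster than $d$ allows. Precisely, for the zero initial state and $\mathbf D_a=0$, the value $a_i(t)$ is determined by the uncontrolled outputs of the vehicles $j$ up to the times $t-d(i,j)$.

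Let $\mathbf e=(\mathbf x,\mathbf v,\dot{\mathbf v})$ collect the errors in position, velocity and actual acceleration.

**Definition 3** (*String stable decoupling*). A family of platoons, indexed by $N$ and sharing the same $L$, admits string stable decoupling if there is a class-$\mathcal K$ function $\gamma$ with the following property. For every $N$ and every $\beta>0$, some admissible controller ensures
$$
\|\mathbf e\|\le\beta+\gamma\big(|\mathbf e(0)|+\|\mathbf n_x\|+\|\mathbf n_v\|+\|\mathbf D_a\|\big) \tag{6}
$$
for all $\mathbf D\in\mathcal D_L$, all initial states and all bounded $\mathbf n_x,\mathbf n_v,\mathbf D_a$.

**Remark 1.** Apart from $\beta$, (6) is the $l_2$ weak string stability estimate of [1], [2], with supremum norms in time. The residual $\beta$ expresses almost disturbance decoupling in the spirit of [17]. The essential requirement is that $\gamma$ depend on neither $N$ nor $\beta$.

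## III. Main Results

We first prove the lower bound. We then design an estimator that attains it, and finally close the loop using a VSLF.

### A. A Lower Bound for Every Estimator

The following lemma constructs noise that different groups of vehicles mistake for different disturbances. For a single processor, the idea of disguising noise as a signal goes back to [5].

**Lemma 1.** Fix an estimator and $T>0$. Let $\mathbf z:[0,T]\to\mathbb R^N$ be bounded and measurable with nonnegative components, and put $\mathbf w=L\int_0^T\mathbf z(s)\,ds$. There is a noise with $\|\mathbf n\|\le T^r|\mathbf w|$ for which, with $\mathbf D=0$,
$$
|\hat{\mathbf D}(T)-\mathbf w|_S\le E_T(0)
$$
holds for every set $S$ such that $|\mathbf z(s)|_{B(S,s)}\le1$ for all $s\in[0,T]$.

*Proof.* Let $\mathbf G$ vanish for $t\le0$ and satisfy $\dot{\mathbf G}(T-s)=L\mathbf z(s)$ for almost all $s\in[0,T]$. Its components are nonnegative and nondecreasing, and $\mathbf G(T)=\mathbf w$. Set $\mathbf n=\mathcal J^r\mathbf G$ up to time $T$ and $\mathbf n=0$ afterwards. Then $\|\mathbf n\|\le T^r|\mathbf w|$.

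Given $S$, let $\mathbf D'$ vanish for $t\le0$, be constant after $T$, and satisfy
$$
\dot D'_j(T-s)=Lz_j(s)\,\mathbf 1\{j\in B(S,s)\}.
$$
The hypothesis on $S$ gives $\mathbf D'\in\mathcal D_L$.

If $i\in S$ and $s\ge\tau_{ij}$, then $j\in B(S,s)$. Hence $D'_j=G_j$ up to time $T-\tau_{ij}$. At time $T$, vehicle $i$ thus has the same data as in the noise-free run with disturbance $\mathbf D'$. Taking $j=i$ also gives $D'_i(T)=w_i$. The error in that noise-free run is at most $E_T(0)$, which proves the claim. ∎

**Theorem 1.** Under Assumptions 1 and 2, every estimator has the following properties.

(a) If $T>0$, $0\le b\le T$ and $E_T(0)\le Lb/8$, then for all $\delta\ge0$,
$$
E_T(\delta)\ge\frac1{16}\min\Big\{L\,\mathcal M(b,T),\ \frac\delta{T^r}\Big\}. \tag{7}
$$

(b) If $E(0)<\infty$ and $b=8E(0)/L$, then $E(\delta)\ge\Phi_b(\delta)/40$ for all $\delta\ge0$.

*Proof.* (a) Let $F$ be a maximal set of vehicles with pairwise distances greater than $b/4$, and let $K$ be its cardinality. The balls $B(c,b/4)$, $c\in F$, cover $\mathcal I_N$.

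*Step 1: the noise-free error.* We show that either (7) holds or
$$
\sqrt K\,E_T(0)\le E_T(\delta). \tag{8}
$$
If $b=0$, then (8) is trivial. Let $b>0$ and put $\zeta=\delta/(LbT^r)$.

Suppose $\zeta<1$. Apply to vehicle 1 the disturbances $\pm\zeta L\min\{t,b\}$ for $t\ge0$. For either sign, a noise of size at most $\zeta LbT^r=\delta$ makes $\mathbf y$ vanish up to time $T$. Hence $E_T(\delta)\ge\zeta Lb=\delta/T^r$, and (7) holds.

Suppose $\zeta\ge1$. Choose $F'\subseteq F$ with $k=\min\{K,\lfloor\zeta^2\rfloor\}$ elements. Let $\mathbf z(s)$ be the indicator vector of $F'$ for $s\le b/4$, and zero otherwise. Lemma 1 applies to each singleton in $F'$, with a noise of size at most $T^r\sqrt k\,Lb/4\le\delta$. It gives $\hat D_i(T)\ge Lb/4-Lb/8$ for $i\in F'$, so
$$
E_T(\delta)\ge\sqrt k\,Lb/8.
$$
If $k=K$, this implies (8). Otherwise $\sqrt k\ge\zeta/2$, and it implies (7). We may therefore assume (8).

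*Step 2: a least favorable measure.* Let $I_m(i)$ denote the integral in (1), and write $\mathcal M=\mathcal M(b,T)$. Each $I_m(i)$ is convex in $m$. Thus the set of vectors that dominate some $I_m$ componentwise is convex, and it is disjoint from $(-\infty,\mathcal M)^N$. Separating the two sets gives a probability vector $\mu$ with $\sum_i\mu_iI_m(i)\ge\mathcal M$ for all positive $m$.

Take $m_i=(1-\epsilon)\mu_i+\epsilon/N$. Then $I_m(i)\le(1-\epsilon)^{-1/2}I_\mu(i)$ whenever $\mu_i>0$. Letting $\epsilon\to0$ and using the Cauchy–Schwarz inequality, we obtain
$$
\Big(\sum_{i:\mu_i>0}\mu_iI_\mu(i)^2\Big)^{1/2}\ge\sum_{i:\mu_i>0}\mu_iI_\mu(i)\ge\mathcal M. \tag{9}
$$

*Step 3: noise on all time scales.* For $\lambda\in[0,1]$, set
$$
z_j(s)=\lambda\sqrt{\frac{\mu_j}{\mu(B(j,4s))}}\qquad\text{if }\mu_j>0\text{ and }\frac b4\le s\le\frac T4,
$$
and $z_j(s)=0$ otherwise. Then $w_j=\lambda L\sqrt{\mu_j}\,I_\mu(j)/4$ when $\mu_j>0$. By (9), we can choose $\lambda$ so that
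$$
|\mathbf w|=\min\{L\mathcal M/4,\ \delta/T^r\}.
$$
The noise in Lemma 1 then has size at most $\delta$.

Let $c\in F$, $S=B(c,b/4)$ and $s\ge b/4$. Then $B(S,s)\subseteq B(c,2s)$. Moreover, $B(c,2s)\subseteq B(j,4s)$ for each $j\in B(c,2s)$. Therefore $|\mathbf z(s)|_{B(S,s)}\le1$, and Lemma 1 applies to $S$.

These $K$ sets cover the platoon, so (8) gives
$$
|\hat{\mathbf D}(T)-\mathbf w|\le\sqrt K\,E_T(0)\le E_T(\delta).
$$
The true disturbance is zero, so also $|\hat{\mathbf D}(T)|\le E_T(\delta)$. Hence $2E_T(\delta)\ge|\mathbf w|$, which proves (7).

(b) For $\delta=0$ we have $\Phi_b(0)=8E(0)$. Let $\delta>0$ and $E(\delta)<\infty$. Take any $A>E(\delta)$ and put $T=\max\{b,(\delta/(16A))^{1/r}\}$, so that $\delta/T^r\le16A$. If $T=b$, then $\mathcal M(b,T)=0$. Otherwise $\delta/T^r=16A$, and (7) forces $L\mathcal M(b,T)\le16A$. In both cases $\Phi_b(\delta)\le8E(0)+32A\le40A$. Let $A$ decrease to $E(\delta)$. ∎

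### B. Distributed Estimator Design

The design splits the disturbance into dyadic time scales. The part at scale $s$ is computed from data that are at least $s$ old. Its norm can therefore be taken over all vehicles heard within latency $s$.

**Step 1.** For $s>0$, define the delayed difference quotient and its increment by
$$
(Q_s\mathbf y)(t)=\frac1{s^r}\sum_{l=0}^r(-1)^l\binom rl\mathbf y\big(t-(l+1)s\big),\qquad W_s=Q_s-Q_{2s}.
$$
Repeated integration gives
$$
(Q_s\mathcal J^r\mathbf D)(t)=\int_{[0,1]^r}\mathbf D\big(t-s(1+\xi_1+\dots+\xi_r)\big)\,d\xi .
$$
Put $\kappa=1+r/2$ and $R_s=\kappa Ls$. For $\mathbf D\in\mathcal D_L$ and $\|\mathbf n\|\le\delta$, it follows that
$$
\|Q_s\mathcal J^r\mathbf D-\mathbf D\|\le R_s,\qquad \|W_s\mathcal J^r\mathbf D\|\le R_s,\qquad \|W_s\mathbf n\|\le\frac{(2^r+1)\delta}{s^r}. \tag{10}
$$

**Step 2.** At time $t$, vehicle $i$ knows $(W_s\mathbf y)_j(t)$ for every $j$ in $\mathcal N_i(s)=\{j:\tau_{ij}\le s\}$. It normalizes its own component by the norm of these values:
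$$
[\operatorname{sat}_s(\mathbf w)]_i=\theta_iw_i,\qquad \theta_i=\min\Big\{1,\ \frac{R_s^2}{|\mathbf w|_{\mathcal N_i(s)}^2}\Big\}, \tag{11}
$$
with $\theta_i=1$ if the denominator vanishes. This map keeps the part of a coefficient that a neighboring-coefficient shrinkage rule of the type in [15] would discard.

**Lemma 2.** For all $\mathbf w,\mathbf p,\mathbf q\in\mathbb R^N$ with $|\mathbf p|\le R_s$, and all $c\in\mathcal I_N$,
$$
|\operatorname{sat}_s(\mathbf p+\mathbf q)-\mathbf p|\le3|\mathbf q|,\qquad |\operatorname{sat}_s(\mathbf w)|_{B(c,s/2)}\le2R_s. \tag{12}
$$

*Proof.* For the argument $\mathbf p+\mathbf q$, we have $\theta_i\ge(1+|\mathbf q|/R_s)^{-2}\ge1-2|\mathbf q|/R_s$. The $i$th component of the difference is $\theta_iq_i-(1-\theta_i)p_i$, which gives the first bound.

For the second, we use a double count familiar from learning with feedback graphs [16]. For $0<\lambda\le1$, let $S_\lambda=\{i\in B(c,s/2):\theta_i\ge\lambda\}$. Any $i,j\in S_\lambda$ satisfy $d(i,j)\le s$, so $j\in\mathcal N_i(s)$ or $i\in\mathcal N_j(s)$. Hence
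$$
|\mathbf w|_{S_\lambda}^4\le2\sum_{i\in S_\lambda}w_i^2\,|\mathbf w|^2_{\mathcal N_i(s)}\le\frac{2R_s^2}{\lambda}\,|\mathbf w|^2_{S_\lambda}.
$$
Consequently,
$$
\sum_{i\in B(c,s/2)}\theta_i^2w_i^2=\int_0^12\lambda\,|\mathbf w|^2_{S_\lambda}\,d\lambda\le4R_s^2 .\qquad∎
$$

**Step 3.** For $b\ge0$, let $\mathcal S_b=\{2^k:k\in\mathbb Z,\ 2^k\ge32b\}$ and define
$$
\hat{\mathbf D}^b(t)=\sum_{s\in\mathcal S_b}\operatorname{sat}_s\big((W_s\mathbf y)(t)\big). \tag{13}
$$
Terms with $s\ge t$ vanish. By (12), each component of the term at scale $s$ has absolute value at most $2R_s$. The series therefore converges absolutely, also for $b=0$, and defines an estimator.

It remains to add up terms that are controlled only on balls of different sizes. The next lemma does so without any growth assumption on the balls.

**Lemma 3.** Let $0\le b\le T$. For each $s\in\mathcal S_b$ with $s\le T$, let $\mathbf z_s\in\mathbb R^N$ satisfy $|\mathbf z_s|_{B(c,s/2)}\le s$ for all $c$. Then
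$$
\Big|\sum_s\mathbf z_s\Big|\le256\,\mathcal M(b,T).
$$

*Proof.* All sums over $s$ run over the stated scales. We may assume that there is at least one, so $T\ge32b$. Fix a positive probability vector $m$ and let $M=\max_i\int_b^Tm(B(i,\rho))^{-1/2}d\rho$.

*A coarsened measure.* We first find a probability vector $\nu$, with support $F$, such that $h_i(\rho)=\nu(B(i,\rho))^{-1/2}$ satisfies
$$
\int_0^Th_c(\rho)\,d\rho\le4M\quad(c\in F),\qquad \sum_ss\,h_i(s/4)\le16M\quad(i\in\mathcal I_N). \tag{14}
$$
If $b=0$, take $\nu=m$, for which the first bound is immediate.

If $b>0$, let $F$ be a maximal set with pairwise distances greater than $4b$. Let $\pi(j)$ be a point of $F$ nearest to $j$, and let $\nu$ be the image of $m$ under $\pi$. For $c\in F$, the map $\pi$ sends $B(c,2b)$ to $c$, and $d(\pi(j),c)\le2d(j,c)$ for all $j$. Thus $\nu(B(c,\rho))\ge m(B(c,\max\{2b,\rho/2\}))$, and
$$
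\int_0^Th_c\le4\int_b^{2b}\frac{d\rho}{\sqrt{m(B(c,\rho))}}+2\int_{2b}^{T/2}\frac{d\rho}{\sqrt{m(B(c,\rho))}}\le4M.
$$

Since $\pi$ moves points by at most $4b\le s/8$, we have $\nu(B(i,s/4))\ge m(B(i,s/8))$. This also holds for $b=0$. Therefore
$$
s\,h_i(s/4)\le16\int_{s/16}^{s/8}\frac{d\rho}{\sqrt{m(B(i,\rho))}}.
$$
These intervals lie in $[b,T]$ and do not overlap, which proves the second bound in (14).

*Weights on the balls.* For $c\in F$, put $g_s(c)=s^{-2}\int_0^s2\rho\,h_c(\rho)\,d\rho$. The function $h_c$ is nonincreasing, and $\sum_{s\ge\rho}s^{-1}\le2/\rho$. Hence
$$
g_s(c)\ge\frac{\epsilon^2}{s^2}\,h_c(\epsilon)\quad(0<\epsilon\le s),\qquad \sum_ss\,g_s(c)\le4\int_0^Th_c\le16M. \tag{15}
$$
We claim that, for every $i$ and $s$,
$$
\frac1{h_i(s/4)}\le256\sum_{c\in F\cap B(i,s/2)}\nu_c\,g_s(c). \tag{16}
$$

Choose $\rho\in[0,s/2]$ to maximize $(s/2-\rho)^4\,\nu(B(i,\rho))$. The maximum exists because $\nu(B(i,\cdot))$ is a right-continuous step function. It is at least $(s/4)^4\nu(B(i,s/4))>0$. Thus $\epsilon=(s/2-\rho)/2$ is positive.

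Comparing the radii $\rho$ and $\rho+\epsilon$ gives $\nu(B(i,\rho+\epsilon))\le16\,\nu(B(i,\rho))$. So $h_c(\epsilon)\ge h_i(\rho)/4$ for $c\in F\cap B(i,\rho)$. By (15) and maximality,
$$
\sum_{c\in F\cap B(i,\rho)}\nu_cg_s(c)\ge\frac{\epsilon^2}{4s^2}\sqrt{\nu(B(i,\rho))}=\frac{\sqrt{(2\epsilon)^4\nu(B(i,\rho))}}{16s^2}\ge\frac{\sqrt{\nu(B(i,s/4))}}{256}.
$$
This proves (16).

*Summation.* The Cauchy–Schwarz inequality and (14) give
$$
\Big(\sum_sz_{s,i}\Big)^2\le16M\sum_s\frac{z_{s,i}^2}{s\,h_i(s/4)}.
$$
Sum over $i$, insert (16) and exchange the sums over $i$ and $c$. The hypothesis and (15) then yield
$$
\Big|\sum_s\mathbf z_s\Big|^2\le16\cdot256\,M\sum_{c\in F}\nu_c\sum_s\frac{g_s(c)}s\,|\mathbf z_s|^2_{B(c,s/2)}\le(256M)^2.
$$
Take the infimum over $m$. ∎

**Theorem 2.** Under Assumptions 1 and 2, the worst-case error $E^b$ of the estimator (13) satisfies
$$
E^b(\delta)\le C_r\,\Phi_b(\delta)\qquad\text{for all }b,\delta\ge0,
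$$
where $C_r=\max\{514\kappa,\ 6(2^r+1)\}$. In particular, $\hat{\mathbf D}^0$ is exact. Moreover, for any estimator with $E(0)<\infty$, the choice $b=8E(0)/L$ gives
$$
E^b(\delta)\le40\,C_r\,E(\delta)\qquad\text{for all }\delta\ge0. \tag{17}
$$

*Proof.* Fix $t$, and let $T>0$ with $T\ge b$. Write $\mathbf p_s=(W_s\mathcal J^r\mathbf D)(t)$ and $\mathbf z_s=\operatorname{sat}_s((W_s\mathbf y)(t))$.

The sum of the $\mathbf p_s$ over $\mathcal S_b$ telescopes. It equals $\mathbf D(t)$ if $b=0$. If $b>0$, it equals $(Q_{s_0}\mathcal J^r\mathbf D)(t)$, where $s_0=\min\mathcal S_b<64b$. By (10),
$$
|\hat{\mathbf D}^b(t)-\mathbf D(t)|\le64\kappa Lb+\sum_{s\le T}|\mathbf p_s|+\Big|\sum_{s\le T}\mathbf z_s\Big|+\sum_{s>T}|\mathbf z_s-\mathbf p_s|.
$$
By (10) and (2), the first sum is at most $2\kappa LT\le2\kappa L(b+\mathcal M(b,T))$. By (12), Lemma 3 applies to $\mathbf z_s/(2\kappa L)$, so the next term is at most $512\kappa L\mathcal M(b,T)$. By (10) and (12), the last sum is at most $6(2^r+1)\delta/T^r$.

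Adding these bounds and taking the infimum over $T$ proves the first claim. Theorem 1(b) then gives (17). ∎

**Remark 2.** The estimator (13) is compositional. It depends only on $L$, $r$ and $b$, and each vehicle normalizes by the data that have reached it. The measure $m$ occurs only in the analysis. Over a broadcast channel, the vehicles need only the scalar $|W_s\mathbf y|$ for each scale $s$ that is at least the latency. Since (5) depends on the latencies only through $d$, backward links of equal delay improve a predecessor-following relay chain by at most a constant factor.

**Remark 3.** Communication matters because the location of the disturbance is unknown. Suppose instead that each vehicle knows its own rate bound $L_i$, with $\sum_iL_i^2\le L^2$. It can then use (11) with $\mathcal N_i(s)=\{i\}$ and threshold $\kappa L_is$. The bounds (12) hold componentwise, so $|\mathbf z_s|\le2\kappa Ls$. The triangle inequality replaces Lemma 3, and the error bound is independent of $N$.

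### C. String Stability Analysis Using a VSLF

Consider a family of platoons, and let $\mathcal M_N$ be the integral (1) for the platoon of length $N$.

**Theorem 3.** Suppose that the platoons (3) have the measurements described in Section II-C and satisfy Assumptions 1 and 2. They admit string stable decoupling if and only if
$$
\lim_{T\to0}\ \sup_N\ \mathcal M_N(0,T)=0. \tag{18}
$$

*Proof. Sufficiency.* Define
$$
\bar\Phi(\delta)=\inf_{T>0}\Big\{L\sup_N\mathcal M_N(0,T)+\frac\delta T\Big\}.
$$
This function is concave and nondecreasing. By (18), it is finite and tends to $\bar\Phi(0)=0$ as $\delta\to0$. Hence it is continuous. Let $\Delta$ denote the argument of $\gamma$ in (6).

The vehicles form $\mathbf y=\mathbf v+\mathbf n_v-\mathcal J\mathbf a$ for $t>0$, and set $\mathbf y=0$ for $t\le0$. This signal does not depend on the control. It has the form (4) with $r=1$ and noise $\mathbf v(0)+\mathbf n_v$, whose size is at most $\Delta$.

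For $\eta>0$, let $\bar{\mathbf D}(t)=\eta^{-1}\int_{t-\eta}^t\hat{\mathbf D}^0$ and $\tilde{\mathbf D}=\mathbf D-\bar{\mathbf D}$. Theorem 2 gives
$$
\|\tilde{\mathbf D}\|\le L\eta+C_1\bar\Phi(\Delta). \tag{19}
$$
Apply the control law
$$
\mathbf u=-\frac{\hat{\mathbf D}^0(t)-\hat{\mathbf D}^0(t-\eta)}{\eta}-3(\mathbf a+\bar{\mathbf D})-3(\mathbf v+\mathbf n_v)-(\mathbf x+\mathbf n_x). \tag{20}
$$
Its first term equals $-\dot{\bar{\mathbf D}}$ almost everywhere. Each vehicle is then a linear system driven by its own signals and by $\hat D_i^0$, so (20) is admissible.

Introduce the backstepping errors
$$
\mathbf e_1=\mathbf x,\qquad \mathbf e_2=\mathbf v+\mathbf x,\qquad \mathbf e_3=\mathbf a+\bar{\mathbf D}+2\mathbf v+\mathbf x .
$$
With $\boldsymbol\omega=\mathbf D_a-3\mathbf n_v-\mathbf n_x$, they satisfy, almost everywhere,
$$
\dot{\mathbf e}_1=-\mathbf e_1+\mathbf e_2,\qquad \dot{\mathbf e}_2=-\mathbf e_2+\mathbf e_3+\tilde{\mathbf D},\qquad \dot{\mathbf e}_3=-\mathbf e_3+2\tilde{\mathbf D}+\boldsymbol\omega.
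$$
Thus $V=[\,|\mathbf e_1|,|\mathbf e_2|,|\mathbf e_3|\,]^\top$ is a VSLF for these errors:
$$
D^+V\preceq\begin{bmatrix}-1&1&0\\0&-1&1\\0&0&-1\end{bmatrix}V+\begin{bmatrix}0\\ \|\tilde{\mathbf D}\|\\ 2\|\tilde{\mathbf D}\|+\|\boldsymbol\omega\|\end{bmatrix}.
$$
We have $\mathbf D(0)=\bar{\mathbf D}(0)=0$, $\mathbf v=\mathbf e_2-\mathbf e_1$ and $\dot{\mathbf v}=\mathbf e_3-2\mathbf e_2+\mathbf e_1+\tilde{\mathbf D}$. The comparison principle and (19) therefore give
$$
\|\mathbf e\|\le c\,\big(L\eta+\Delta+\bar\Phi(\Delta)\big)
$$
with an absolute constant $c$. Choose $\eta=\beta/(cL)$ and $\gamma(\Delta)=c(\Delta+\bar\Phi(\Delta))$.

*Necessity.* Fix $N$, $0<T\le1$ and $0<b\le T$. Take an admissible controller that satisfies (6) with $\beta=Lb/8$.

Given $\mathbf y=\mathcal J\mathbf D+\mathbf n$, run the loop from the zero state with $\mathbf D_a=0$. Let $\mathbf n_v=\mathbf n$ and $\mathbf n_x=\mathcal J\mathbf n$ up to time $T$, and let both vanish afterwards. Until time $T$, the uncontrolled outputs are $\mathbf y$ and $\mathcal J\mathbf y$. By admissibility, $\hat{\mathbf D}(T):=-\mathbf a(T)$ is the value at time $T$ of an estimator for the latencies $d(i,j)$.

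The error of this estimator is $|\dot{\mathbf v}(T)|$. Since $T\le1$, we have $\|\mathbf n_x\|\le\|\mathbf n\|$, so (6) gives $E_T(\delta)\le Lb/8+\gamma(2\delta)$. Theorem 1(a), with $r=1$ and $\delta=T$, yields
$$
\min\{L\mathcal M_N(b,T),\,1\}\le2Lb+16\gamma(2T).
$$
Mixing a measure with the uniform one shows that, for $0<\epsilon<1$,
$$
\mathcal M_N(0,T)\le(1-\epsilon)^{-1/2}\mathcal M_N(b,T)+b\sqrt{N/\epsilon}.
$$
Let $b\to0$ and then $\epsilon\to0$. We obtain $\min\{L\mathcal M_N(0,T),1\}\le16\gamma(2T)$ for every $N$, which implies (18). ∎

**Remark 4.** String stability alone needs no communication in this model. Indeed, (20) with the estimates set to zero has a length-independent error bound that includes a multiple of $\|\mathbf D\|$. Condition (18) is what is needed to remove that term. Also, the disturbances in the proof of Theorem 1(a) satisfy $\|\mathbf D\|\le LT$, and only small $T$ matters. Theorem 3 therefore remains true under an additional fixed positive amplitude bound on $\mathbf D$, as imposed in [1].

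## IV. Analytical Examples

We evaluate the bounds for exact estimation from velocity measurements, so $b=0$ and $r=1$.

Suppose that all balls of radius $s$ have cardinality $\asymp n(s)$. Then
$$
\mathcal M(0,T)\asymp\int_0^T\sqrt{N/n(s)}\,ds. \tag{21}
$$
The uniform measure gives the upper bound. For any $m$, the average of $m(B(i,s))$ over $i$ is $\asymp n(s)/N$, so Jensen's inequality gives the lower bound.

With instantaneous communication, $n(s)=N$. With no communication, $n(s)=1$. We also consider three networks with a delay $\tau\in(0,\infty)$.

- **Broadcast.** Here $d(i,j)=\tau$ for $i\ne j$. Thus $n(s)=1$ for $s<\tau$, and $n(s)=N$ otherwise.
- **Relay chain**, either bidirectional or predecessor-following. Here $d(i,j)=\tau|i-j|$ and $n(s)=\min\{N,1+s/\tau\}$.
- **Square grid** with delay $\tau$ per hop, a model of a planar formation. Here $n(s)=\min\{N,(1+s/\tau)^2\}$.

In these three cases, (21) gives
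$$
\mathcal M(0,T)\asymp T+\sqrt N\,\tau\,\psi(T/\tau), \tag{22}
$$
where $\psi(x)$ is $\min\{x,1\}$, $\min\{x,\sqrt x\}$ and $\log(1+x)$, respectively.

Both terms in (22) are nondecreasing in $T$. Up to a factor of two, we can therefore balance each separately against $\delta/T$ and use the smaller of the two resulting values of $T$. With $\sigma=\delta/(\sqrt NL\tau^2)$, this gives
$$
\Phi_0(\delta)\asymp\sqrt{L\delta}+\sqrt NL\tau\,\inf_{x>0}\{\psi(x)+\sigma/x\}.
$$
The infimum has order $\min\{\sqrt\sigma,1\}$, $\min\{\sqrt\sigma,\sigma^{1/3}\}$ and $\log(1+\sqrt\sigma)$, respectively. Table I collects the results.

**Table I.** Optimal error of exact estimators, and the condition on $\tau=\tau_N$ for string stable decoupling.

| Network | Optimal error, up to constants | Condition (18) holds |
|---|---|---|
| Instantaneous | $\sqrt{L\delta}$ | always |
| No communication | $N^{1/4}\sqrt{L\delta}$ | never |
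| Broadcast | $\sqrt{L\delta}+\min\{N^{1/4}\sqrt{L\delta},\ \sqrt NL\tau\}$ | iff $\tau_N=o(N^{-1/2})$ |
| Relay chain | $\sqrt{L\delta}+\min\{N^{1/4}\sqrt{L\delta},\ (N\tau L^2\delta)^{1/3}\}$ | iff $\tau_N=O(1/N)$ |
| Square grid | $\sqrt{L\delta}+\sqrt NL\tau\log(1+\sqrt\sigma)$ | iff $\tau_N=o\big(1/(\sqrt N\log N)\big)$ |

To verify the last column, let $P_N(T)$ be the second term of (22). It is at most $\sqrt NT$, so finitely many values of $N$ do not affect (18).

- For the broadcast, $P_N(T)=\min\{\sqrt NT,\sqrt N\tau_N\}$. Thus (18) holds exactly when $\sqrt N\tau_N\to0$.
- For the chain, $P_N(T)=\min\{\sqrt NT,\sqrt{N\tau_NT}\}$. Thus (18) holds exactly when $N\tau_N$ is bounded.
- For the grid, $P_N(T)\le\frac12\sqrt N\tau_N\log N+T$, which gives sufficiency. Conversely, $P_N(T)$ increases with $\tau_N$. If $\tau_N\ge c/(\sqrt N\log N)$ along a subsequence, then $\sup_NP_N(T)\ge c/2$ for every $T>0$.

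The first three rows answer the question posed in the introduction. Instantaneous platoon-wide norms reduce the noise gain of exact estimation by a factor of order $N^{1/4}$. With any fixed broadcast latency, this advantage is reduced to a constant factor once $N\ge(\delta/(L\tau^2))^2$. This remains so even if the vehicles broadcast all of their measurements.

## V. Conclusion

Under Euclidean bounds on the disturbance rate and the sensor noise, and a triangle inequality for the latencies, we determined the optimal accuracy of distributed disturbance estimation up to a constant factor. One family of estimators, built from delayed norms, attains it on every such network and at all noise levels at once. The same majorizing-measure integral decides whether the platoon model (3) admits string stable decoupling.

We have not optimized the constants. The estimator stores past measurements, and (20) places no bound on the control effort as $\beta\to0$. Sharp constants, finite-dimensional realizations, actuator limits and directed networks that violate Assumption 2 remain open.
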